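# Tight Regret Bounds for Multi-Cluster Games with High-Order Players That Share Only Noisy Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers strongly monotone, Lipschitz multi-cluster games whose players are $n$th-order integrators, start at rest, and disclose their costs only through their decisions. With exact measurements, Deng and Liu reported exponential convergence under this information pattern. We show that no algorithm can extend this guarantee to decisions measured in white noise of level $\sigma>0$. We also determine the best achievable performance when the measurements can be relayed through the network. If some cluster has at least two players, then every algorithm has infinite cumulative mean-square error for almost every linear perturbation of the costs. In the same case, for bounded initial gradients and $\sigma\le1\le T$, the minimax linear-quadratic regret on $[0,T]$ is of order $\sigma^{2/(2n+1)}+\sigma^2\log T$. When the pseudo-gradient has a Lipschitz Jacobian, we find the local minimax coefficient of $\log T$ exactly, and one algorithm attains it for all such games. Two examples evaluate the coefficient in closed form.

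## I. Introduction

In a multi-cluster game, the players of a cluster must agree on a decision that minimizes the sum of their private costs, while the clusters compete. The model contains both distributed optimization and noncooperative games. Equilibrium seeking algorithms have been built on dynamic average consensus [1], projected dynamics [2] and gradient tracking [3], [4]. In these algorithms, teammates exchange auxiliary variables computed from their costs.

When the players are physical systems, their dynamics must also be controlled (see [5], [6]). Deng and Liu [7] treated multi-cluster games of $n$th-order integrators and reported exponential convergence to the exact equilibrium. No gradient, multiplier or velocity is transmitted in their algorithm. Each player integrates its disagreement with its teammates, as in [8], and a distributed estimator spreads the observed decisions. A cost therefore influences the other players only through the motion of its owner. Direct sensing of decisions is also the basis of the recent scheme [9] for games without clusters.

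A sensed decision is noisy, and it is natural to ask how much of the result of [7] a better algorithm could then retain. Known limitations, such as those for single-state methods [10] and diffusive linear controllers [11], concern particular architectures. Noise alone does not settle the question either. Each player knows its cost exactly and may encode it in any way, and a separate channel with the same noise and bounded power would preserve exponential convergence (Remark 3). The obstruction is that a decision must both carry information and stay near the equilibrium.

This tension is studied as implicit communication [12]. Chen and Gündüz [13] computed the rate at which one controller can signal through a linear Gaussian plant for a given loss of performance. In a model of learning from a noisy public statistic, Vives [14] showed that a team should respond to private information more strongly than selfish agents do. Lai and Robbins [15] obtained sharp logarithmic costs for stochastic approximation with one decision maker, and Raginsky [16] derived lower bounds for adaptive control from mutual information. To our knowledge, none of these works gives the optimal performance of equilibrium seeking when several players signal their costs through their decisions.

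The aim of this paper is to determine that performance for strongly monotone, Lipschitz games. The contributions are as follows.

1. We prove lower bounds for all algorithms with the information pattern of [7], including nonlinear, time-varying and randomized ones. If some cluster has at least two players, exponential mean-square convergence fails for almost every linear perturbation of the costs. In that case, for bounded initial gradients and $\sigma\le1\le T$, the minimax regret is $\Theta(\sigma^{2/(2n+1)}+\sigma^2\log T)$ (Theorems 1 and 3).

2. When the pseudo-gradient has a Lipschitz Jacobian, we show that the optimal coefficient of $\log T$, in the local minimax sense, is
$$\sum_{j=1}^N\sum_{i\in\mathcal V_j}\frac{\sigma^2}{\deg_i}\operatorname{tr}\big(I-M_j^{-1}\big)$$
(Theorems 2 and 4). Here $\deg_i$ is the degree of player $i$, and $M_j$ measures how far all players move when cluster $\mathcal V_j$ moves and its rivals react. In the optimal algorithm, each player exaggerates its private correction by the factor $M_j$.

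The upper bounds use a common clock and exact, arbitrarily fast relaying of measurements. The lower bounds hold with or without relaying.

Section II collects the tools and states the problem. Section III gives the algorithms, their analysis and the lower bounds. Section IV contains examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The Jacobian of $F$ is $DF$. Mutual information is $\mathcal I$ and differential entropy is $H$. Logarithms are natural.

## II. Preliminaries and Formulation

### A. Preliminaries

Consider a Gaussian channel with feedback, $dY=s(t,b,Y)\,dt+dW$, where $b$ is independent of the standard vector Brownian motion $W$. Suppose that $s$ is nonanticipative and square integrable on $[0,T]$ along every continuous path. Suppose also that the equation has a unique strong solution with $\mathbb E\int_0^T\|s\|^2dt<\infty$. Given $b$, the law of $Y_{[0,T]}$ then has density
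$$\exp\Big(\int_0^Ts^\top dY-\frac12\int_0^T\|s\|^2dt\Big)\tag{1}$$
with respect to Wiener measure [17, Ch. 7]. The identity of Kadota, Zakai and Ziv [18] (see also [17, Ch. 16]) states that
$$\mathcal I(b;Y_{[0,T]})=\frac12\int_0^T\big\|s-\mathbb E[s\mid Y_{[0,t]}]\big\|_2^2\,dt.\tag{2}$$

Let $X\in\mathbb R^k$ have finite differential entropy. If some function of $Y$ estimates $X$ with mean-square error at most $\Delta$, then the maximum entropy property of the Gaussian law [19, Ch. 8] gives
$$\mathcal I(X;Y)\ge H(X)-\tfrac k2\log(2\pi\mathrm e\Delta).\tag{3}$$

Let $p$ be the monic Hurwitz polynomial with $p(s)p(-s)=1+(-1)^ns^{2n}$, so that $p(0)=1$. Let $V\ge0$ be the optimal cost-to-go for the criterion $\int_0^\infty(\|e\|^2+\|e^{(n)}\|^2)\,dt$. It is a quadratic form in $(e,\dots,e^{(n-1)})$, and the Riccati equation [20] gives, along every trajectory,
$$\|e\|^2+\|e^{(n)}\|^2+\dot V=\|p(\partial_t)e\|^2.\tag{4}$$

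### B. Problem Formulation

There are $m\ge2$ players, partitioned into clusters $\mathcal V_1,\dots,\mathcal V_N$ of sizes $n_1,\dots,n_N$. They are the vertices of an undirected graph $\mathcal G_0$. Player $i\in\mathcal V_j$ has a decision $x_i\in\mathbb R^q$ and a continuously differentiable cost $f_i(x_i,x^{-j})$, where $x^{-j}$ lists the decisions outside $\mathcal V_j$. Cluster $j$ minimizes $\sum_{i\in\mathcal V_j}f_i$ subject to agreement of its players. A Nash equilibrium is a profile at which all clusters solve their problems simultaneously.

Put $d=mq$, $x=\operatorname{col}(x_i)\in\mathbb R^d$ and $F(x)=\operatorname{col}(\nabla_{x_i}f_i)$. Let $\Omega$ be the subspace of profiles that agree within each cluster, and let $\Pi$ be the orthogonal projector onto $\Omega$.

**Assumption 1.** $\mathcal G_0$ is connected.

**Assumption 2.** For some $\theta\ge\omega>0$, the map $F$ is $\omega$-strongly monotone and $\theta$-Lipschitz.

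Both are assumed in [7], and both are in force throughout. The next one is used only for the sharp upper bound.

**Assumption 3.** $F$ is differentiable and $DF$ is $\beta$-Lipschitz.

Define the residual
$$r(z)=F(\Pi z)+(I-\Pi)z,\qquad z\in\mathbb R^d.$$
It is $(\theta+1)$-Lipschitz, and player $i$ can evaluate its $i$th block. The component $(I-\Pi)z$ plays the role of the integral state in [7].

**Lemma 1.** The game has a unique Nash equilibrium $x^*$, characterized by $x^*\in\Omega$ and $\Pi F(x^*)=0$. Moreover, $r(x^*-F(x^*))=0$, and $\|\Pi z-x^*\|\le\|r(z)\|/\omega$ for all $z$.

*Proof:* Each cluster's problem is convex, so the first-order condition is necessary and sufficient. For $\gamma=\omega/\theta^2$, the map $w\mapsto w-\gamma\Pi F(w)$ contracts $\Omega$ with factor $(1-\omega^2/\theta^2)^{1/2}$. This gives existence and uniqueness. The zero of $r$ is checked by substitution. Finally,
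$$(\Pi z-x^*)^\top r(z)=(\Pi z-x^*)^\top(F(\Pi z)-F(x^*))\ge\omega\|\Pi z-x^*\|^2.\qquad\square$$

The players obey $x_i^{(n)}=u_i$ with $n\ge1$, and they start at rest at the origin. Each neighbor $k$ of player $i$ obtains the reading
$$dZ_{ki}=x_i\,dt+\sigma\,dW_{ki},$$
where the $W_{ki}$ are independent standard Brownian motions. The average $Z_i$ of the readings of player $i$ satisfies
$$dZ_i=x_i\,dt+\sigma_i\,dW_i,\qquad\sigma_i^2=\sigma^2/\deg_i.$$
We write $Z$ for the collection of all readings.

**Definition 1.** An algorithm is *decision-only* if $u_i(t)$ is a jointly measurable, nonanticipative functional of $f_i$, the readings $Z_{[0,t]}$, and a common random seed $U$ that is independent of the costs and the noise. We require $u_i$ to be locally square integrable along every continuous reading path. We also require a unique strong closed-loop solution for each game considered.

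**Remark 1.** The algorithm of [7] is decision-only once each observed decision is replaced by its reading, because its estimator is driven by the readings alone. Definition 1 allows any other estimator, and it lets every player use every reading without delay. It excludes only messages that depend on a cost other than through the readings.

We use two performance measures. The *cumulative error* is
$$\mathcal E(T)=\mathbb E\int_0^T\|x-x^*\|^2dt.$$
The *regret* $\mathcal R(T)$ also charges for control effort. It is the excess cost over players who know $x^*$ in advance. Call $v=p(\partial_t)x$ the *command*. Player $i$ can realize any $v_i$ by local state feedback. By (4) with $e=x-x^*$,
$$\mathcal R(T):=\mathbb E\Big[\int_0^T(\|x-x^*\|^2+\|u\|^2)\,dt+V(T)\Big]-V(0)=\mathbb E\int_0^T\|v-x^*\|^2dt.\tag{5}$$
In particular, $\mathcal E(T)\le\mathcal R(T)+V(0)$.

For $\rho>0$, let $\mathcal C_\rho$ be the class of games satisfying Assumption 2 and $\|F(0)\|\le\rho$. Unless stated otherwise, $C$ denotes positive constants that depend only on the graph, the clusters, $q,n,\omega,\theta$ and $\rho$.

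## III. Main Results

Subsection III-A presents two algorithms and Subsection III-B bounds their regret. Subsection III-C proves the matching lower bounds.

### A. Distributed Algorithm Design

Both algorithms are sequences of slots. A *slot* $(h,w,s)$ is given by a length $h>0$, a set point $w\in\Omega$ known to everyone, and a vector $s=\operatorname{col}(s_i)$ whose block $s_i$ is known to player $i$.

Put $\delta=\min\{1,h\}$. The slot has four consecutive parts of lengths $\delta,h,\delta,\delta$. A smooth pulse $\varphi$ rises from $0$ to $1$ on the first part, equals $1$ on the second (the *plateau*), returns to $0$ on the third, and vanishes elsewhere. We choose it with $|\varphi^{(l)}|\le C\delta^{-l}$ for $l\le n$. During the slot, the players apply
$$v=w+\big(p(\partial_t)\varphi\big)s.$$
During the fourth part, the increments of the readings over the plateau are passed from neighbor to neighbor until everyone has them.

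**Lemma 2.** At the end of the slot, all players know $\hat s=s+\nu$, where $\nu$ is independent of the past and is centered Gaussian with covariance $h^{-1}\operatorname{diag}(\sigma_i^2I_q)$. The plateau contributes $h\|w+s-x^*\|^2$ to the last integral in (5). The rest of the slot contributes at most
$$C\delta\big(\|w-x^*\|^2+\delta^{-2n}\|s\|^2\big).$$

*Proof:* Let $\bar x$ solve $p(\partial_t)\bar x=w(t)$ from rest, where $w(t)$ is the current set point. Everyone can compute $\bar x$. Earlier pulses have ended, so $x=\bar x+\varphi s$ in the current slot. Take $\hat s_i=h^{-1}\int(dZ_i-\bar x_i\,dt)$ over the plateau. The cost bounds hold because $p(\partial_t)\varphi$ equals $1$ on the plateau and has modulus at most $C\delta^{-n}$ elsewhere. $\square$

**Algorithm 1.** Set
$$\alpha=1-\frac{\omega^2}{4\theta^2},\qquad\tau=\sigma^{2/(2n+1)},\qquad h_k=\tau\alpha^{-k},\qquad\kappa_k=\frac{\sigma}{\alpha^k\sqrt{h_k}}.$$
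Start from $z_0=0$. For $k=0,1,\dots$, run the slot $(h_k,\Pi z_k,\kappa_kr(z_k))$ and update
$$z_{k+1}=z_k-(\gamma\Pi+I-\Pi)\,\hat s/\kappa_k,\qquad\gamma=\omega/\theta^2.$$

The second algorithm needs some matrices. Let
$$\mathcal J=\{J\in\mathbb R^{d\times d}:J+J^\top\succeq2\omega I,\ \|J\|\le\theta\}.$$
This compact convex set contains every Jacobian of $F$. Let $P_i\in\mathbb R^{d\times q}$ be the $i$th block column of the identity. For $J\in\mathcal J$ and $i\in\mathcal V_j$, define
$$K=(J\Pi+I-\Pi)^{-1},\qquad A=\Pi K,\qquad A_{ii}=P_i^\top AP_i,$$
$$\Psi_j=AP_iA_{ii}^{-1},\qquad M_j=\Psi_j^\top\Psi_j,\qquad B_i=M_jA_{ii},\qquad B=\operatorname{diag}(B_i),$$
and
$$c(J)=\sum_{j=1}^N\sum_{i\in\mathcal V_j}\sigma_i^2\operatorname{tr}\big(I-M_j^{-1}\big).\tag{6}$$

**Lemma 3.** These quantities are well defined, and $K,A,B,B^{-1}$ and $c$ are bounded and Lipschitz on $\mathcal J$. Moreover:

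(i) $Aa$ is the unique $w\in\Omega$ with $\Pi Jw=\Pi a$.

(ii) $P_i^\top\Psi_j=I$ for $i\in\mathcal V_j$, and $n_jI\preceq M_j\preceq n_j(\theta/\omega)^2I$.

(iii) $\sum_i\sigma_i^2\|(A-B)P_iB_i^{-1}\|_F^2=c(J)$.

*Proof:* For $w\in\Omega$ we have $w^\top\Pi Jw\ge\omega\|w\|^2$, so $\Pi J$ is invertible on $\Omega$. Projecting $(J\Pi+I-\Pi)z=a$ onto $\Omega$ determines $\Pi z$, and the equation then determines $(I-\Pi)z$. Hence $K$ exists and (i) holds.

It follows that $A=\Pi A\Pi$, so $AP_i$ and $A_{ii}$ depend only on the cluster of $i$. With $w=Aa$, we have $a^\top Aa=w^\top Jw>0$ whenever $\Pi a\ne0$. Thus $A_{ii}$ is invertible. The identity $P_i^\top\Psi_j=I$ is now immediate, and it gives $M_j\succeq n_jI$.

For $w=\Psi_j\chi$, the vector $\Pi Jw$ vanishes outside $\mathcal V_j$ by (i). Therefore
$$\omega\|w\|^2\le w^\top\Pi Jw\le\sqrt{n_j}\,\|\chi\|\,\theta\|w\|,$$
which completes (ii). All the listed quantities are rational in $J$ without poles on $\mathcal J$, so they are bounded and Lipschitz there. Finally, $(A-B)P_iB_i^{-1}=\Psi_jM_j^{-1}-P_i$ has squared Frobenius norm $\operatorname{tr}(I-M_j^{-1})$. $\square$

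**Algorithm 2.** Set $t_k=2^{k(k-1)}$, so that $t_{k+1}=4^kt_k$. Start from $z_1=0$ and $J_0=\omega I$. In epoch $k=1,2,\dots$, write $w_k=\Pi z_k$ and $r_k=r(z_k)$, and perform three phases.

(a) For each of the $d$ columns $s$ of $4^k(DF(w_k)-J_{k-1})$, run the slot $(1,w_k,s)$. Collect the outputs in a matrix $\hat S$. Let $J_k$ be the Frobenius projection of $J_{k-1}+4^{-k}\hat S$ onto $\mathcal J$. Evaluate $K,A,B$ at $J_k$.

(b) Put $\hat r^0=0$. For $l=0,\dots,4^k-1$, run the slot
$$\big(t_k,\ w_k-A\hat r^l,\ -B(r_k-\hat r^l)\big)$$
and set $\hat r^{l+1}=\hat r^l-B^{-1}\hat s/(l+1)$. Call the final value $\hat r_k$.

(c) Let $\bar r_k$ be the projection of $\hat r_k$ onto the ball of radius $k^{-1/2}$ about the origin. Set $z_{k+1}=z_k-K\bar r_k$.

Both algorithms are decision-only. Indeed, $z_k$, $J_k$ and $\hat r^l$ are functions of the readings, player $i$ knows its own rows of $F$ and $DF$, and $B$ is block diagonal. Neither algorithm uses the horizon $T$.

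**Remark 2.** Phase (a) learns the Jacobian, and phase (c) is a damped Newton step. Phase (b) repeatedly sends the current error of the receivers, an idea due to Schalkwijk and Kailath [21]. The design choice that matters here is the gain $B$.

For $J=DF(x^*)$, the vector $\Psi_j\chi$ is the first-order displacement of all players when cluster $j$ moves by $\chi$ and the other clusters return to equilibrium. Thus $M_j$ is an effective size of cluster $j$. The private information of player $i$ suggests the correction $-A_{ii}(r_k-\hat r^l)_i$ to its set point, and the player applies $M_j$ times that correction.

### B. Convergence Analysis

**Theorem 1.** Let $0<\sigma\le1\le T$. For every game in $\mathcal C_\rho$, Algorithm 1 satisfies
$$\mathcal R(T)\le C\big(\sigma^{2/(2n+1)}+\sigma^2\log T\big).$$

*Proof:* By Lemma 2, $\hat s/\kappa_k=r(z_k)+\alpha^k\xi_k$ with $\|\xi_k\|_2\le\sqrt d$. Put $w_k=\Pi z_k$ and $y_k=(I-\Pi)z_k$. Then
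$$w_{k+1}=w_k-\gamma\Pi\big(F(w_k)+\alpha^k\xi_k\big),\qquad y_{k+1}=-(I-\Pi)\big(F(w_k)+\alpha^k\xi_k\big).$$
The contraction factor in the proof of Lemma 1 is smaller than $\alpha$, and $\|x^*\|\le\rho/\omega$. Hence $\|w_k-x^*\|_2\le C\alpha^k$. The second recursion then gives $\|y_k+F(x^*)\|_2\le C\alpha^k$, so $\|r(z_k)\|_2\le C\alpha^k$.

The message of slot $k$ therefore satisfies $\mathbb E\|s\|^2\le C\sigma^2/h_k$. By Lemma 2 and the identity $\sigma^2\tau^{-2n}=\tau$, the expected cost of the slot is at most
$$C\big(h_k\alpha^{2k}+\sigma^2+\sigma^2h_k^{-2n}\big)\le C\big(\tau\alpha^k+\sigma^2\big).$$
At most $C(1+\log(T/\tau))$ slots begin before time $T$. Since $\sigma^2(1+\log(1/\tau))\le\sigma^2/\tau\le\tau$, summation proves the claim. $\square$

**Remark 3.** Suppose that $s$ could be sent over a separate channel with the same noise. Run Algorithm 1 with $h_k=1$ and command $v=w_k$. The first paragraph of the proof then gives exponential mean-square convergence with transmitted power $O(\sigma^2)$. The lower bounds below are thus caused by the information pattern together with the noise.

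In the rest of this subsection, $C$ may also depend on $\sigma$ and $\beta$. Put $\varepsilon_k=t_k^{-1/2}$, so that $\varepsilon_{k+1}=2^{-k}\varepsilon_k$. Let $\nu_0,\nu_1,\dots$ be the slot noises in phase (b) of epoch $k$. Induction on $l$ gives
$$r_k-\hat r^l=B^{-1}(\nu_0+\dots+\nu_{l-1})/l,\qquad l\ge1.\tag{7}$$
Define
$$\xi_k=4^k\|J_k-DF(w_k)\|_F+\|\hat r_k-r_k\|/\varepsilon_{k+1}.$$
The projection onto $\mathcal J$ is nonexpansive and $B^{-1}$ is bounded. Hence $\xi_k$ is at most $C$ times the norm of a standard Gaussian vector of dimension $d^2+d$. Uniformly in $k$,
$$\mathbb P(\xi_k>\lambda)\le C\exp(-\lambda^2/C),\qquad\lambda>0.\tag{8}$$

**Lemma 4.** For every game in $\mathcal C_\rho$ satisfying Assumption 3, Algorithm 2 has $\mathbb E\|r_k\|^4\le C\varepsilon_k^4$ for all $k$.

*Proof:* Put $\varrho_k=\|\hat r_k\|$ and $\bar\varrho_k=\|\bar r_k\|=\min\{\varrho_k,k^{-1/2}\}$. The $k$th step has length at most $Ck^{-1/2}$, so $\|r_k\|\le C\sqrt k$ on every sample path. Taylor's formula gives
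$$r_{k+1}=r_k-\bar r_k+(J_k-DF(w_k))A\bar r_k+O(\bar\varrho_k^2).$$
Consequently, for a constant $C_1$,
$$\|r_{k+1}\|\le\varepsilon_{k+1}\xi_k+\varrho_k-\bar\varrho_k+C_1\bar\varrho_k\big(4^{-k}\xi_k+\bar\varrho_k\big).\tag{9}$$

Choose a deterministic $k_0\ge2$ such that, for all $k\ge k_0$,
$$C_1(k^24^{-k}+k^{-1/2})\le\tfrac1{16},\qquad2k^2\varepsilon_{k+1}\le\tfrac1{16}8^{-k},\qquad C_1(k^2+1)\le2^{k/2}.$$
Let $k_1\ge k_0$ be the least index such that $\xi_k\le k^2$ for all $k\ge k_1$. By (8), $\mathbb P(k_1>k)\le C\exp(-k^4/C)$. For $k\ge k_1$, we have $\varrho_{k+1}\le\|r_{k+1}\|+(k+1)^2\varepsilon_{k+2}$ and $(k+1)^2\varepsilon_{k+2}\le k^2\varepsilon_{k+1}$. So (9) yields
$$\begin{aligned}\varrho_{k+1}&\le\varrho_k-\bar\varrho_k+C_1\bar\varrho_k(k^24^{-k}+\bar\varrho_k)+2k^2\varepsilon_{k+1}\\&\le\varrho_k-\tfrac{15}{16}\bar\varrho_k+\tfrac1{16}8^{-k}.\end{aligned}\tag{10}$$

While $\varrho_k>k^{-1/2}$, the second line shows that $\varrho_k$ decreases by at least $k^{-1/2}/2$. Since $\varrho_{k_1}\le C\sqrt{k_1}$, some $k_2\in[k_1,Ck_1]$ has $\varrho_{k_2}\le k_2^{-1/2}$. By induction, for all $k\ge k_2$,
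$$\bar\varrho_k=\varrho_k,\qquad\varrho_{k+1}\le(\varrho_k+8^{-k})/16,\qquad\varrho_k\le8^{k_2-k}.$$
In particular, $\varrho_k\le4^{-k}$ for $k\ge k_3:=3k_2$.

Put $\chi_k=\varrho_k/\varepsilon_k$. For $k\ge k_3$, the first line of (10) gives $\chi_{k+1}\le2^{-k/2}\chi_k+2k^2$. Since $\chi_{k_3}\le2^{k_3^2/2}$, we obtain $\chi_k\le1+4k^2$ for $k\ge2k_3$. For these $k$, (9) gives
$$\|r_{k+1}\|/\varepsilon_{k+1}\le\xi_k+2^{-k/2}\chi_k\le\xi_k+C.$$
On the event $k<2k_3$, we use the sample-path bound instead. Therefore
$$\mathbb E\|r_{k+1}\|^4\le C\varepsilon_{k+1}^4+Ck^2\exp(-k^4/C)\le C\varepsilon_{k+1}^4,$$
because $\varepsilon_{k+1}^4=2^{-2k(k+1)}$. The case $k=1$ of the lemma is $\|r_1\|\le\rho$. $\square$

**Theorem 2.** For every game in $\mathcal C_\rho$ satisfying Assumption 3 and every $T\ge2$, Algorithm 2 satisfies
$$\mathcal R(T)\le c\big(DF(x^*)\big)\log T+C\sqrt{\log T}.$$
The same bound holds for $\mathcal E(T)$.

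*Proof:* Write $c^*=c(DF(x^*))$. We bound the cost of one epoch and then add the epochs.

*Step 1: One epoch.* For $k\ge2$, Lemma 1 gives
$$\|DF(w_k)-J_{k-1}\|\le C(\|r_k\|+\|r_{k-1}\|)+4^{1-k}\xi_{k-1}.$$
Since $4^k\varepsilon_{k-1}\le C$, Lemmas 2 and 4 show that phase (a) has expected cost at most $C$. This is also clear for $k=1$. Slot $l=0$ of phase (b) has expected cost at most $Ct_k\mathbb E\|r_k\|^2\le C$.

In slot $l\ge1$ of phase (b),
$$w+s-x^*=g_k+(A-B)(r_k-\hat r^l),\qquad g_k:=w_k-x^*-Ar_k.\tag{11}$$
By Lemma 3(i), $g_k=A[J_k(w_k-x^*)-F(w_k)+F(x^*)]$. Thus $\|g_k\|\le C\|r_k\|(4^{-k}\xi_k+\|r_k\|)$. Lemma 4, (8) and the Cauchy–Schwarz inequality give
$$t_k\mathbb E\|g_k\|^2\le C(16^{-k}+t_k^{-1})\le C4^{-k}.$$

Condition on the history at the start of phase (b), which fixes $g_k$, $A$ and $B$. By (7) and Lemma 3(iii), the second term in (11) is centered and has mean square $c(J_k)/(lt_k)$. The expected cost of the plateau is therefore
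$$t_k\mathbb E\|g_k\|^2+\mathbb Ec(J_k)/l.$$
Since $w-x^*=g_k+A(r_k-\hat r^l)$, the rest of the slot costs at most $C(\mathbb E\|g_k\|^2+1/(lt_k))$.

Because $c$ is Lipschitz, $|\mathbb Ec(J_k)-c^*|\le C(4^{-k}+\varepsilon_k)$. Also $\sum_{1\le l<4^k}1/l\le Ck$. It follows that phase (a) and the first $L$ slots of phase (b), for $1\le L\le4^k$, together cost at most $c^*\log L+C$ in expectation.

*Step 2: Summation.* Let $T$ fall in epoch $k$. Let $L$ be the number of slots of its phase (b) that have begun, with $L=1$ if none has. Since $\prod_{k'<k}4^{k'}=t_k$, Step 1 gives
$$\mathcal R(T)\le c^*\log(t_kL)+Ck.$$
We have $T\ge t_k$ and $T\ge(L-1)t_k$. Hence $t_kL\le2T$ and $k\le C\sqrt{\log T}$. The bound for $\mathcal E$ follows from $V(0)\le C$. $\square$

### C. Lower Bounds

Given a game and $a=\operatorname{col}(a_i)\in\mathbb R^d$, the *perturbed game* has costs $f_i-a_i^\top x_i$. Its pseudo-gradient $F-a$ satisfies Assumption 2. We write $x^*(a)$ for its equilibrium and $\mathcal E_a$ for its cumulative error. Let $\mathcal F_t$ be generated by $U$ and $Z_{[0,t]}$.

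Part (i) of the next lemma is a continuous-time form of the rectangle property of communication protocols (see, e.g., [22]).

**Lemma 5.** Let $b=\operatorname{col}(b_i)$ have independent blocks and be independent of the seed and the noise. Let each $a_i$ be a function of $b_i$. Run a decision-only algorithm on the perturbed game, and suppose that $\mathbb E\int_0^T\|x\|^2dt<\infty$. Then:

(i) For $t\le T$, the blocks $b_i$ are conditionally independent given $\mathcal F_t$.

(ii) For every function $\zeta$ of $b$,
$$\mathcal I(b;Z_{[0,T]}\mid U,\zeta)=\sum_i\frac1{2\sigma_i^2}\int_0^T\big\|x_i-\mathbb E[x_i\mid\mathcal F_t,\zeta]\big\|_2^2\,dt.$$

*Proof:* By (1), the likelihood of $Z_{[0,t]}$ given $(b,U)$ is
$$\prod_i\exp\Big(\sigma_i^{-2}\int_0^tx_i^\top dZ_i-\tfrac12\sigma_i^{-2}\int_0^t\|x_i\|^2dt'\Big).$$
For fixed seed and readings, the $i$th factor depends on $b$ only through $b_i$. Bayes' rule gives (i). Part (ii) is (2), applied conditionally on $(U,\zeta)$ to $Y=Z/\sigma$. $\square$

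**Theorem 3.** Suppose that some cluster has at least two players. Every decision-only algorithm has the following properties.

(i) For every $\sigma>0$ and every game satisfying Assumption 2, $\mathcal E_a(\infty)=\infty$ for Lebesgue-almost every $a\in\mathbb R^d$. In particular, the mean-square error does not decay exponentially for these $a$.

(ii) For $0<\sigma\le1\le T$,
$$\sup_{\mathcal C_\rho}\mathcal R(T)\ge C^{-1}\big(\sigma^{2/(2n+1)}+\sigma^2\log T\big).$$

*Proof:* Let players $1$ and $2$ belong to $\mathcal V_1$. In both parts, only $a_1$ is random. Then $x_i(t)$ is $\mathcal F_t$-measurable for $i\ne1$. Using $x_2$ as an estimate of $x_1$ in Lemma 5(ii), we obtain
$$\mathcal I_S:=\mathcal I(a_1;Z_{[0,S]}\mid U)\le\frac1{2\sigma_1^2}\,\mathbb E\int_0^S\|x_1-x_2\|^2dt.\tag{12}$$

(i) Suppose that the claim fails. By Fubini's theorem, we can fix $a_2,\dots,a_m$, a number $E_0<\infty$, and a bounded set of values of $a_1$ of positive measure on which $\mathcal E_a(\infty)\le E_0$. Draw $a_1$ uniformly from this set. Since $x_1^*(a)=x_2^*(a)$, (12) gives $\mathcal I_S\le E_0/\sigma_1^2$ for all $S$.

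On the other hand, the equation $\Pi F(x^*(a))=\Pi a$ expresses $a_1$ as a globally Lipschitz function of $x^*(a)$. The vector $\operatorname{col}(x_2,x_2,x_3,\dots,x_m)$ is $\mathcal F_t$-measurable, and its distance from $x^*(a)$ is at most $\sqrt2\|x-x^*(a)\|$. Choosing the best $t\le S$, we can estimate $a_1$ from $\mathcal F_S$ with mean-square error $O(1/S)$. By (3), $\mathcal I_S\to\infty$, a contradiction.

(ii) Take $f_i=\frac\omega2\|x_i\|^2$. Let the first coordinate of $a_1$ be a uniform variable $b$ on $[-\rho,\rho]$, and let all other coordinates of $a$ vanish. These games lie in $\mathcal C_\rho$, and the first coordinate of $x_2^*(a)$ is $b/(n_1\omega)$. Let $\bar R$ be the average of $\mathcal R(T)$ over $b$. We may assume that it is finite.

The signal $x_1-x_2$ is the response of $1/p$ to $v_1-v_2$. The impulse response of $1/p$ is $O(t^{n-1})$ near zero and decays exponentially. Its $L^1$ norm on $[0,S]$ is thus at most $C\min\{1,S^n\}$. By (5), $\mathbb E\int_0^T\|v_1-v_2\|^2dt\le2\bar R$. For $S\le T$, Young's inequality and (12) give
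$$\mathcal I_S\le C\min\{1,S^{2n}\}\bar R/\sigma^2.$$

For $t\le S$, the command $v_2(t)$ is $\mathcal F_S$-measurable. Hence (3) gives $\|v_2(t)-x_2^*(a)\|_2^2\ge C^{-1}\exp(-2\mathcal I_S)$. Integrating over $[0,S]$,
$$\bar R\ge C^{-1}S\exp\big(-C\min\{1,S^{2n}\}\bar R/\sigma^2\big).\tag{13}$$
For $\lambda,G\ge0$, the inequality $\lambda\mathrm e^{C\lambda}\ge G$ implies $\lambda\ge\log(1+G)/(C+1)$. With $S=\tau=\sigma^{2/(2n+1)}$ and $\lambda=\bar R/\tau$, (13) therefore gives $\bar R\ge\tau/C$. With $S=T$ and $\lambda=\bar R/\sigma^2$, it gives $\bar R\ge C^{-1}\sigma^2\log T$. Averaging the two bounds proves (ii). $\square$

It remains to show that the coefficient in Theorem 2 is optimal. An algorithm tailored to a single game can move directly to its equilibrium, so the bound must concern a neighborhood of the game. The neighborhood can be arbitrarily small, and the algorithm may know the unperturbed game.

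**Theorem 4.** Let a game satisfy Assumption 2, with $F$ continuously differentiable near $x^*$. For every $\sigma>0$, every decision-only algorithm and every $\epsilon>0$,
$$\liminf_{T\to\infty}\ \sup_{\|a\|\le\epsilon}\frac{\mathcal E_a(T)}{\log T}\ge c\big(DF(x^*)\big).$$

*Proof:* Evaluate all matrices at $DF(x^*)$, and write $c^*=c(DF(x^*))$. We may assume that $c^*>0$. The proof has three steps.

*Step 1: The prior.* For $i\in\mathcal V_j$, use coordinates in an orthonormal eigenbasis of $M_j$, with eigenvalues $1\le\mu_1\le\dots\le\mu_q$. We suppress their dependence on $j$. Put $a_i=A_{ii}^{-1}b_i$, where all coordinates $b_{il}$ are independent. Let $b_{il}$ be uniform on $[-\epsilon',\epsilon']$ if $\mu_l>1$, and zero if $\mu_l=1$.

By the implicit function theorem and Lemma 3(i), $x^*(a)$ is continuously differentiable near $0$, with derivative $A$ at $0$. Given $\eta>0$, we can therefore choose $\epsilon'$ so small that $\|a\|\le\epsilon$ and
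$$x^*(a)=x^*+\sum_j\sum_{i\in\mathcal V_j}\Psi_jb_i+\Delta(b),$$
where $\Delta$ is $\eta$-Lipschitz on the support of $b$. Let $\bar{\mathcal E}$ be the average of $\mathcal E_a(T)$. We may assume that it is finite.

*Step 2: Separation of the players.* Write $\tilde X=X-\mathbb E[X\mid\mathcal F_t]$, and define
$$Q_i(t)=\|P_i\tilde x_i(t)-\Psi_j\tilde b_i\|_2^2,\qquad Q=\sum_iQ_i,\qquad\bar Q=\int_0^TQ\,dt.$$
Given $\mathcal F_t$, the vector $P_i\tilde x_i-\Psi_j\tilde b_i$ is a centered function of $b_i$. By Lemma 5(i), these vectors are orthogonal in $L^2$. Moreover,
$$\|\tilde\Delta\|_2\le\|\Delta(b)-\Delta(\mathbb E[b\mid\mathcal F_t])\|_2\le\eta\|\tilde b\|_2.$$
Since centering does not increase the $L^2$ norm,
$$\|x(t)-x^*(a)\|_2\ge\sqrt{Q(t)}-\eta\|\tilde b\|_2.\tag{14}$$

Put $\lambda_l=1-1/\mu_l$ and $\lambda_0=0$. By Lemma 3(ii), for $\chi,\psi\in\mathbb R^q$,
$$\begin{aligned}\|P_i\chi-\Psi_j\psi\|^2&=\sum_l\big[(\chi_l-\psi_l)^2+(\mu_l-1)\psi_l^2\big]\\&=\sum_l\big[\lambda_l\chi_l^2+(1-\lambda_l)(\chi_l-\mu_l\psi_l)^2\big].\end{aligned}\tag{15}$$
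The first form gives $\|\tilde b\|_2\le C_0\sqrt{Q(t)}$, where $C_0$ depends only on the eigenvalues. Take $\eta<1/C_0$. The mean-square error of estimating $b$ is nonincreasing in $t$. Together with (14), this yields
$$\bar{\mathcal E}\ge(1-C_0\eta)^2\bar Q,\qquad\|b-\mathbb E[b\mid\mathcal F_T]\|_2^2\le C_0^2\bar Q/T.\tag{16}$$

*Step 3: The cost of information.* A player might try to send all of its information along its cheapest direction. To rule out a gain from this, we reveal its coordinates one at a time.

Fix $i\in\mathcal V_j$. For $1\le k\le q$, let $\zeta_k$ consist of $b_{i1},\dots,b_{i,k-1}$ and the blocks of all other players. Put
$$v_{lk}(t)=\|x_{il}(t)-\mathbb E[x_{il}(t)\mid\mathcal F_t,\zeta_k]\|_2^2.$$
Conditional expectation minimizes mean-square error. Hence $\|\tilde x_{il}\|_2^2\ge v_{lk}$ for every $k$. For $k>l$, the coordinate $b_{il}$ is part of $\zeta_k$, so also $\|\tilde x_{il}-\mu_l\tilde b_{il}\|_2^2\ge v_{lk}$.

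The nonnegative weights $\lambda_k-\lambda_{k-1}$ sum to $\lambda_l$ over $k\le l$, and to at most $1-\lambda_l$ over $k>l$. The second form in (15) therefore gives
$$Q_i(t)\ge\sum_{k=1}^q(\lambda_k-\lambda_{k-1})\sum_{l=1}^qv_{lk}(t).\tag{17}$$

Only indices with $\lambda_k>0$ contribute. For such $k$, the coordinates $b_{ik},\dots,b_{iq}$ are uniform and independent of $(U,\zeta_k)$. The decisions of the other players are determined by $\mathcal F_t$ and $\zeta_k$. Lemma 5(ii), (3) and (16) thus give
$$\int_0^T\sum_lv_{lk}\,dt=2\sigma_i^2\,\mathcal I(b;Z_{[0,T]}\mid U,\zeta_k)\ge\sigma_i^2(q-k+1)\log\frac{c_0T}{\bar Q},$$
where $c_0=(2\epsilon')^2/(2\pi\mathrm eC_0^2)$. Summation by parts shows that
$$\sum_k(\lambda_k-\lambda_{k-1})(q-k+1)=\sum_l\lambda_l=\operatorname{tr}(I-M_j^{-1}).$$
Integrating (17) and summing over the players, we obtain
$$\bar Q\ge c^*\log(c_0T/\bar Q).$$

Either $\bar Q\ge c^*\log T$, or this inequality gives $\bar Q\ge c^*(\log T-\log\log T)-O(1)$. By (16), the limit inferior in the theorem is at least $(1-C_0\eta)^2c^*$. Letting $\eta\to0$ completes the proof. $\square$

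**Remark 4.** Under Assumption 3, Theorem 2 holds uniformly for $\|a\|\le\epsilon$, and $c(DF(x^*(a)))$ is continuous in $a$. Theorems 2 and 4 therefore give
$$\lim_{\epsilon\downarrow0}\ \inf\ \limsup_{T\to\infty}\ \sup_{\|a\|\le\epsilon}\frac{\mathcal E_a(T)}{\log T}=c\big(DF(x^*)\big),$$
where the infimum is over decision-only algorithms. Since $\mathcal E\le\mathcal R+V(0)$, the same identity holds for the regret. The order $n$ does not affect this coefficient. It determines the cost $\sigma^{2/(2n+1)}$ of the initial exchange of information.

## IV. Examples

This section evaluates (6) in two cases.

*Example 1: Pure cooperation.* Let $N=1$. Then $\Psi_1$ is a stack of $m$ identity matrices and $M_1=mI$, so
$$c=q\Big(1-\frac1m\Big)\sum_i\sigma_i^2.$$
The coefficient does not depend on the costs. If the players applied their corrections without exaggeration, that is, with $B_i=A_{ii}$, the sum in Lemma 3(iii) would equal $q(m-1)\sum_i\sigma_i^2$. This is $m$ times the optimum.

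*Example 2: Two opposed clusters.* Let $N=2$ and $q=1$, with costs
$$f_i=\tfrac12x_i^2+\lambda x_i\sum_{k\in\mathcal V_2}x_k-a_ix_i\quad(i\in\mathcal V_1),$$
$$f_k=\tfrac12x_k^2-\lambda x_k\sum_{i\in\mathcal V_1}x_i-a_kx_k\quad(k\in\mathcal V_2).$$
Here $\omega=1$ and $\theta^2=1+\lambda^2n_1n_2$. A unit move of cluster $1$ moves cluster $2$ by $\lambda n_1$. Hence $M_1=n_1+n_2\lambda^2n_1^2=n_1\theta^2$, and likewise $M_2=n_2\theta^2$. On a ring,
$$c=\frac{\sigma^2}2\Big(m-\frac2{\theta^2}\Big).$$
For $n_1=n_2=4$, this equals $3\sigma^2$ when $\lambda=0$ and $3.5\sigma^2$ when $\lambda=1/4$. It tends to $4\sigma^2$ as $\lambda\to\infty$.

More generally, on a regular graph with $\sigma_i=\bar\sigma$, Lemma 3(ii) gives
$$(m-N)q\ \le\ c/\bar\sigma^2\ \le\ \big(m-N\omega^2/\theta^2\big)q.$$
Example 1 attains the left end and Example 2 attains the right end. The number $(m-N)q$ is the number of independent integral states in the algorithm of [7]. Each of them accounts for $\bar\sigma^2\log T$ of unavoidable error, and competition adds less than $q\bar\sigma^2\log T$ per cluster.

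## V. Conclusions

We have studied high-order players in strongly monotone, Lipschitz multi-cluster games who reveal their costs only through noisy decisions. Once a cluster has two players, exponential mean-square convergence fails for almost every linear perturbation of the costs. For bounded initial gradients and $\sigma\le1\le T$, the minimax regret is then of order $\sigma^{2/(2n+1)}+\sigma^2\log T$. When the Jacobian is Lipschitz, the local minimax coefficient of $\log T$ is (6).

The matching algorithms relay the readings exactly and use a common clock, and Algorithm 2 stores a $d\times d$ matrix at each player. The lower bounds remain valid when each player has only its own readings, but we do not determine the optimal coefficient in that case.
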